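# A Short Covariance Proof of the Veach–Guibas Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple importance sampling estimates an integral by weighting samples from several distributions. For non-negative integrands and independent samples, Veach and Guibas showed that their balance heuristic comes within an explicit additive gap of the variance of every unbiased rule with non-negative weights. The proofs known to us rest on two constrained minimizations. We give a proof that uses neither: it computes a single covariance and applies the inequality $4x(y-x)\le y^2$. Under the same assumptions, one further step halves the gap. A two-point example shows that the halved gap is the best possible constant for any given sample counts.

**CR Categories:** G.3 [Probability and Statistics]: Probabilistic Algorithms; I.3.7 [Computer Graphics]: Three-Dimensional Graphics and Realism.

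**Additional Keywords:** Monte Carlo, multiple importance sampling, balance heuristic, variance bounds.

## 1 Introduction

A renderer often has several ways to sample the same integral, and no way to tell in advance which will work best. The usual remedy is to use them all and weight the results. The standard weights are those of the *balance heuristic*, introduced by Veach and Guibas [7]. Their main theorem explains why this choice is safe: when the integrand is non-negative, other non-negative weights can lower the variance only by a limited amount.

The usual proof examines the two competing estimators separately. Each variance is split into second moments and squared means. One minimization problem handles the second moments, and another handles the squared means of the balance heuristic.

In this paper, we run both estimators on the *same samples* and look at their difference. The covariance of this difference with the balance estimator contains no second moments, because they cancel. What is left is a sum of quadratics in one variable each, and bounding them one at a time proves the theorem. The argument needs only the elementary rules for variances and covariances. It also reveals that the original gap is too large by a factor of exactly two.

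Sec. 2 fixes the notation and assumptions. Sec. 3 states the theorem and its sharp form, which are proved in App. A. Sec. 4 works out two examples that mark the limits of these results, and Sec. 5 compares the argument with earlier ones.

## 2 Multiple importance sampling

### 2.1 Combined estimators

Let $f\ge 0$ be an integrable function on a measure space $(\Omega,\mu)$. The quantity to be estimated is

$$\mathcal F=\int_\Omega f\,d\mu .$$

We have probability densities $p_1,\dots,p_n$, and draw a fixed number $n_i\ge1$ of samples $X_{i,1},\dots,X_{i,n_i}$ from $p_i$. All samples are independent. We write

$$N=\sum_i n_i,\qquad m=\min_i n_i .$$

By *weighting functions* we mean measurable functions $w_1,\dots,w_n\ge0$ such that $\sum_i w_i=1$, and $w_if=0$ wherever $p_i=0$. Quotients $0/0$ are read as zero. The weights define the *combined estimator*

$$F=\sum_{i=1}^n\sum_{j=1}^{n_i}\frac{w_i(X_{i,j})\,f(X_{i,j})}{n_i\,p_i(X_{i,j})}. \tag{1}$$

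Call $s_i=\int_\Omega w_if\,d\mu$ the *share* of technique $i$. The shares are non-negative and add up to $\mathcal F$. Each sample from $p_i$ contributes $s_i/n_i$ to $E[F]$, so $F$ is unbiased.

This is the setting of [7], with two tacit assumptions written out. The condition on the zeros of $p_i$ is used there to obtain $E[F]=\mathcal F$. The condition $f\ge0$, which holds for radiance, is used there to bound the shares. Without it the theorem is false (Sec. 4.2).

### 2.2 The balance heuristic

Let $q=\sum_i n_ip_i$. The set where $q=0$ is never sampled and $f$ vanishes on it, so we remove it from $\Omega$. The balance heuristic is the choice $\hat w_i=n_ip_i/q$, for which (1) becomes

$$\hat F=\sum_{i=1}^n\sum_{j=1}^{n_i}\frac{f(X_{i,j})}{q(X_{i,j})}. \tag{2}$$

We denote its shares by $\hat s_i$. The important feature of (2) is that every sample is evaluated with the same function $f/q$, whichever technique produced it.

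## 3 Bounding the variance gap

### 3.1 The Veach–Guibas bound

The following is Theorem 1 of [7].

**Theorem 1.** *In the setting of Sec. 2 (independent samples, $f\ge0$, and any non-negative weighting functions),*

$$V[\hat F]\le V[F]+\left(\frac1m-\frac1N\right)\mathcal F^2 .$$

The proof is in App. A, and its idea is as follows. Changing the weights only moves parts of the integrand from one technique to another, so at each point the changes add up to zero. When we correlate $\hat F-F$ with $\hat F$, all of these changes are multiplied by the same factor $f/q$, so they still add up to zero. The covariance therefore depends on the shares alone. Twice this covariance is an upper bound for $V[\hat F]-V[F]$.

### 3.2 The best constant

The proof of Thm. 1 discards one square for each technique. Keeping these squares gives the exact worst case.

**Theorem 2.** *Under the assumptions of Thm. 1,*

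$$V[\hat F]\le V[F]+\frac12\left(\frac1m-\frac1N\right)\mathcal F^2 .$$

*For each $n\ge2$ and each choice of $n_1,\dots,n_n$, no factor smaller than $\frac12$ is valid for all integrands, densities and weighting functions.*

## 4 Examples

Both examples use the domain $\Omega=\{a,b\}$ with counting measure, and $n\ge2$ techniques numbered so that $n_1=m$. The first technique chooses $a$ with probability $\varepsilon\in(0,1)$, and $b$ otherwise. The others always choose $b$.

Let $K$ be the number of samples that land on $a$, and put $t=m\varepsilon$. Then $q(a)=t$ and $q(b)=N-t$, while $K$ is binomial with $V[K]=t(1-\varepsilon)$.

### 4.1 A rarely sampled point

Let $f(a)=f(b)=\frac12$, so that $\mathcal F=1$. Give all the weight to the first technique, i.e. $w_1\equiv1$. With $A=1/(m-t)$ and $B=1/(N-t)$, the estimators are

$$F=\frac12\left(\frac Kt+(m-K)A\right),\qquad \hat F=\frac12\left(\frac Kt+(N-K)B\right).$$

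Both are affine functions of $K$, so

$$\begin{aligned}
V[\hat F]-V[F]&=\frac{t(1-\varepsilon)}4\left[\left(\frac1t-B\right)^2-\left(\frac1t-A\right)^2\right]\\
&=\frac{1-\varepsilon}4\,(A-B)\,\bigl(2-t(A+B)\bigr).
\end{aligned}$$

As $\varepsilon\to0$ this tends to $\frac12(1/m-1/N)$, which is the gap in Thm. 2.

### 4.2 An integrand that changes sign

Now take $n=2$, $n_1=n_2=1$ and $\varepsilon=\frac12$. Let $f(a)=1$ and $f(b)=-1$, and partition the domain by setting $w_1(a)=w_2(b)=1$. Then

$$F=2K-1,\qquad \hat F=\tfrac43(2K-1).$$

Thus $V[\hat F]=\frac{16}9$ exceeds $V[F]=1$, although $\mathcal F=0$. The assumption $f\ge0$ therefore cannot simply be dropped from Thm. 1.

## 5 Discussion

### 5.1 Conclusions

The Veach–Guibas bound follows from one property of the balance heuristic: all techniques evaluate their samples with the same function. There is no need to show that the heuristic minimizes anything. For non-negative integrands and weights, the same calculation halves the guaranteed gap, and the resulting constant is sharp.

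### 5.2 Comments on earlier proofs

The proof in [7], and again in Veach's thesis [6, Thm. 9.2], starts from

$$V[F]=\int_\Omega\sum_i\frac{w_i^2f^2}{n_ip_i}\,d\mu-\sum_i\frac{s_i^2}{n_i}$$

and then establishes three facts:

- **(a)** subject to $\sum_i w_i=1$, the integrand is smallest at $w_i=\hat w_i$;
- **(b)** subject to $\sum_i\hat s_i=\mathcal F$, the minimum of $\sum_i\hat s_i^2/n_i$ is $\mathcal F^2/N$;
- **(c)** $\sum_i s_i^2\le\mathcal F^2$.

In [7], both (a) and (b) are obtained with Lagrange multipliers. Either can be done with the Cauchy–Schwarz inequality instead. Sbert and Elvira [5, App. A] treat (b) in this way, as a comparison between fixed and random sample allocation. Rowan and Khisti [4, Thm. 3] prove a version of (a) by expanding around the balance weights and noting that the cross term vanishes. These substitutions give the shortest earlier proof that we know, and it still has all three steps. Omitting (b) from it gives only the gap $\mathcal F^2/m$, which is too weak.

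Our proof of Thm. 1 keeps the easy step (c) and needs neither (a) nor (b). We expand the variance itself, rather than the second moment, around the balance heuristic. This gains a factor of two, which is enough to let us bound each term separately and ignore the constraint on the $\hat s_i$. The only added step is a one-line check that $V[\hat F]$ is finite when $V[F]$ is, which the older argument gets from (a).

The ingredients have precedents. The cancellation we use is the stationarity condition behind (a), and it appears explicitly for second moments in [4]. Testing an estimator by its covariance with unbiased estimators of zero is the classical criterion for minimum variance [2]. One can also view $\hat F-F$ as a control variate. Owen and Zhou [3] combine control variates with mixture sampling, and Kondapaneni et al. [1] connect them with the optimal real-valued weights, whose variance they compare with that of the balance heuristic. To our knowledge, the derivation of Thm. 1 from a single covariance and the sharp constant in Thm. 2 are new.

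### 5.3 Signed integrands and weights

Signs enter our proof only through (c), just as they do in the original. For real $f$ and real weights with each $w_if$ integrable, the other steps are unchanged and give

$$V[\hat F]\le V[F]+\sum_i\frac{s_i^2}{2n_i}.$$

If the weights are non-negative, then $\sum_i|s_i|\le\int_\Omega|f|\,d\mu$. Hence Thm. 1 holds for signed integrands once $\mathcal F$ is replaced by $\int_\Omega|f|\,d\mu$. With negative weights the shares can be large, and the Veach–Guibas gap can be exceeded [1].

### 5.4 Future work

In Sec. 4.1 both variances grow without bound as $\varepsilon\to0$. At the other extreme, if $V[F]=0$ then $V[\hat F]=\mathrm{Cov}[\hat F,\hat F-F]$, and inequality (5) below improves the factor $\frac12$ to $\frac14$. It would be interesting to find the worst-case gap as a function of $V[F]$. We also do not know whether a covariance argument can sharpen the bounds given in [7] for the power and cutoff heuristics.

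## Appendix A Proofs

**Proof of Thm. 1:** We may assume that $n\ge2$ (otherwise $F=\hat F$) and that $V[F]<\infty$. The independent terms of (1) are then square integrable. So are those of (2), because at each point some $w_i\ge1/n$, which gives $f^2/q\le n^2\sum_i w_i^2f^2/(n_ip_i)$.

Evaluate $F$ and $\hat F$ on the same samples, and let $D=\hat F-F$. Each of the $n_i$ samples from $p_i$ contributes $f/q$ to $\hat F$, with mean $\hat s_i/n_i$. It contributes $(\hat w_i-w_i)f/(n_ip_i)$ to $D$, with mean $(\hat s_i-s_i)/n_i$. Since distinct samples are independent,

$$\mathrm{Cov}[\hat F,D]=\sum_i\left(\int_\Omega(\hat w_i-w_i)\frac{f^2}{q}\,d\mu-\frac{\hat s_i(\hat s_i-s_i)}{n_i}\right)=\sum_i\frac{\hat s_i(s_i-\hat s_i)}{n_i}, \tag{3}$$

where the integrals cancel because $\sum_i\hat w_i=\sum_i w_i$. Now use $4x(y-x)\le y^2$, and the fact that the $s_i$ are non-negative with sum $\mathcal F$:

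$$V[\hat F]-V[F]\;=\;2\,\mathrm{Cov}[\hat F,D]-V[D]\;\le\;\sum_i\frac{s_i^2}{2n_i}\;\le\;\frac{\mathcal F^2}{2m}. \tag{4}$$

Finally $N\ge2m$, so $\frac1{2m}\le\frac1m-\frac1N$. ∎

**Proof of Thm. 2:** Again we may assume that $n\ge2$ and $V[F]<\infty$. Put $r_i=2\hat s_i-s_i$, so that $4\hat s_i(s_i-\hat s_i)=s_i^2-r_i^2$. Since $\sum_i r_i=\mathcal F$, the Cauchy–Schwarz inequality gives $\mathcal F^2\le N\sum_i r_i^2/n_i$. By (3),

$$\mathrm{Cov}[\hat F,D]=\frac14\sum_i\frac{s_i^2-r_i^2}{n_i}\le\frac14\left(\frac1m-\frac1N\right)\mathcal F^2 . \tag{5}$$

Inserting this in the equality in (4), and dropping $V[D]\ge0$, proves the bound. The example of Sec. 4.1 approaches this bound for any $n\ge2$ and any sample counts, so the factor $\frac12$ cannot be lowered. ∎
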